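# When Does Time-Dependent Pricing Keep Data Fresh?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fresh data market of Zhang, Arafa, Huang and Poor, a source commits to a price for each instant, and a destination buys updates to reduce a cost that grows with its age of information (AoI). We ask whether the profit-maximizing price keeps the AoI bounded. We consider one destination with a known, continuous, strictly increasing AoI cost, and a constant positive cost per update. A *doubling test* gives a sufficient condition for each answer, both on long finite horizons and under discounting. The test is necessary and sufficient on a class that contains all convex costs, all power costs and $\ln(1+x)$. Under discounting, we show that (1) optimal interarrival times and prices increase strictly, so equal spacing is never optimal; and (2) for the cost $x^\kappa$, the number of updates by time $t$ grows like $t$, $\sqrt t$ or $\ln t$ according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. On a horizon $T\to\infty$, we show that (3) power costs lead to boundedly many updates, while $\ln(1+x)$ leads to asymptotically $(3\pi^2T/\ln T)^{1/3}$; and (4) for costs that pass the test, time-dependent pricing asymptotically earns at most $\ln 4$ times the best flat price, and this constant is sharp.

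## I. Introduction

### A. Motivations

Zhang, Arafa, Huang and Poor [1] compare three ways of selling data updates: by time, by quantity and by subscription. Only time-dependent pricing needs no record of what the destination has bought. It is also the one scheme whose optimum they leave undetermined. On a finite horizon, they treat convex AoI costs and find that a single update is sold. Under discounting, they restrict the source to equally spaced updates.

Equal spacing keeps the AoI bounded by construction, but the source has a reason to depart from it. Each update competes with its neighbors, since a destination that can buy again soon will pay little now. This suggests the following question.

**Question 1.** *For which AoI costs does the profit-maximizing time-dependent price keep data fresh, and how fast does the data go stale otherwise?*

### B. Approaches and Challenges

The source's problem is non-convex, and each price couples two consecutive interarrival times. We avoid computing a value function. Exchange arguments first determine the order of the interarrival times, and that order then controls their limiting behavior. Our contributions, all for a constant cost $c>0$ per update, are as follows.

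- *A test for freshness.* In both models, the AoI stays bounded if the cost passes the doubling test and is unbounded if it fails. Every regular cost (Definition 2) does one or the other.
- *The discounted optimum.* For every continuous, strictly increasing AoI cost with a finite discounted integral, each update comes after a longer wait and at a higher price than the one before.
- *Staleness laws.* We obtain the growth rates in Table I. Among these costs, staleness sets in at logarithmic growth on a finite horizon, and at linear growth under discounting.
- *Profit comparisons.* On long finite horizons, for costs that pass the test, the time dimension is worth a factor of at most $\ln 4$. Under discounting with a convex cost, one well-timed update earns at least as much as any equally spaced or quantity-based scheme, and it can earn arbitrarily many times more.

**Table I.** Number of updates under optimal time-dependent pricing. Here $r$ is the discount rate ($r=0$ in the middle column), $x^*$ solves (3), and $q=1/(2^{1/\kappa}-1)$.

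| AoI cost $f(x)$ | Horizon $T\to\infty$ | Discounted, by time $t\to\infty$ |
|---|---|---|
| $1-e^{-x}$, with $c<1/(1+r)$ | $\sim T/x^*$ | $\sim t/x^*$ |
| $\ln(1+x)$ | $\sim(3\pi^2T/\ln T)^{1/3}$ | $\sim t/x^*$ |
| $x^\kappa$, $0<\kappa<1$ | bounded | $\sim t/x^*$ |
| $x$ | one [1] | $\sim\sqrt{2rt/(1+r^2c)}$ |
| $x^\kappa$, $\kappa>1$ | one [1] | $\sim\ln t/\ln q$ |
| $e^{\alpha x}-1$, $\alpha>0$ | one [1] | bounded (for $\alpha<r$) |

Section II reviews earlier work, and Section III sets up the model. Sections IV and V treat the two horizons. Section VI gives a numerical example, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

The AoI metric was developed for status updating in [3]. The market studied here comes from [1] and its conference version [2]. For convex costs on a finite horizon, [2] also shows that time-dependent pricing earns at least half of the optimal profit. Other work concerns paying sources for fresh samples [4], [5], or selling to strategic users who arrive over time [6]. To our knowledge, the unrestricted discounted problem and the non-convex finite-horizon problem of [1] have not been analyzed.

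Competition between successive versions is familiar from durable goods. Fishman and Rob [7] show that it can slow a monopolist's innovation. Lobel, Patel, Vulcano and Zhang [8] find that a firm that precommits to its launches generally alternates minor and major cycles. In the present discounted model, Theorem 3 rules out all cycles.

We borrow three tools. The segment reversal in Lemma 3 is the classical argument for tours with Monge-type costs, going back to Supnick [9]. Theorem 3 uses the idea of strict monotone comparative statics of Edlin and Shannon [10]. Theorem 2 uses the discrete Wirtinger inequality [11].

## III. System Model

### A. System Overview

The horizon is either $[0,T]$ with $r=0$, or $[0,\infty)$ with discount factor $e^{-rt}$ and $r>0$. In the notation of [1], $\delta=e^{-r}$.

An update policy is a sequence of times $0<S_1<S_2<\cdots$ in the interior of the horizon, with no finite accumulation point. It has $K\le\infty$ updates. Put $S_0=0$ and, if $K<\infty$, let $S_{K+1}$ be the end of the horizon. The interarrival times, or *gaps*, are $x_k=S_k-S_{k-1}$. We set $x_0=0$.

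The AoI is $t-S_k$ on $[S_k,S_{k+1})$, and the destination incurs cost at rate $f(t-S_k)$. Write $F(x)=\int_0^xf(t)\,dt$.

**Assumption 1.** The function $f$ is continuous and strictly increasing, with $f(0)=0$. Each update costs the source a constant $c>0$. If $r>0$, then $G=\int_0^\infty e^{-rt}f(t)\,dt<\infty$.

This assumption holds throughout. The model of [1] also lets $c$ depend on the average gap; constant $c$ is the case simulated there.

### B. Stackelberg Game

In Stage I, the source commits to prices $p(t)\in[0,\infty]$. In Stage II, the destination chooses a policy that minimizes its discounted AoI cost plus payments, breaking ties in the source's favor. Define
$$D(x,y)=\int_0^y e^{-rt}\,[f(t+x)-f(t)]\,dt .$$
This is the value of an update made at age $x$ when the next update is $y$ time units away. The following reduction is essentially that of [1, Lemmas 2 and 6]. We add the existence of an optimum.

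**Lemma 1.** *The largest profit of a time-dependent scheme that induces the gaps $\mathbf x$ is*
$$W(\mathbf x)=\sum_{k=1}^K e^{-rS_k}\,[D(x_k,x_{k+1})-c], \tag{1}$$
*and it requires $p(S_k)=D(x_k,x_{k+1})$. In both models, $W$ attains its maximum.*

The proof is in Appendix A. An *optimal policy* is any maximizer of $W$. Our results hold for every optimal policy.

### C. The Doubling Test

Let $w(t)=\int_0^te^{-rs}\,ds$, and define
$$B(x)=\int_0^x w(t)\,df(t),\qquad \Psi(x)=2B(x)-B(2x). \tag{2}$$
For $r=0$ we have $B(x)=xf(x)-F(x)$. The quantity $B(x)$ is the flat price at which spacing $x$ satisfies the destination's first-order condition. Thus $\Psi(x)>c$ says that two sales at spacing $x$ have a larger total margin than one sale at spacing $2x$. The break-even equation is
$$2B(x)-B(2x)=c. \tag{3}$$

**Definition 1 (Doubling Test).** The cost $f$ *passes* if $\liminf_{x\to\infty}\Psi(x)>c$. It *fails* if $\Psi(x)<c$ for all $x>0$.

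**Definition 2 (Regular Cost).** The cost $f$ is *regular* if it is convex, or if it is $C^1$ on $(0,\infty)$ with $f'>0$ and $f'(2x)/f'(x)$ non-increasing.

All costs in Table I are regular.

**Lemma 2.** *Convex costs fail. A regular cost either fails or passes, and if it passes, then (3) has a unique root $x^*$.*

The proof is in Appendix B, which also classifies the costs in Table I.

## IV. Finite-Horizon Model

In this section $r=0$, and $K_T$ is the number of updates in an optimal policy for horizon $T$.

### A. Fresh and Stale Markets

We first show that the optimal gaps are unimodal.

**Lemma 3.** *For each $X>0$, the gaps of an optimal policy that exceed $X$ are consecutive.*

**Theorem 1.**

1. *If $f$ fails, then for each $X>0$ the total length of the optimal gaps not exceeding $X$ is bounded uniformly in $T$. Hence the time-average AoI tends to infinity with $T$.*
2. *If $f$ passes, then the optimal gaps are bounded uniformly in $T$. If also (3) has a unique root $x^*$, then $K_T\sim T/x^*$.*

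Both results are proved in Appendix C.

### B. Staleness Laws

For concave power costs, a longer horizon cannot push the number of updates beyond a fixed bound.

**Proposition 1.** *If $f(x)=x^\kappa$ with $0<\kappa<1$, then for all $T$ and $c$,*
$$K_T+1\le\Big(\frac{2}{1-2^{-\kappa}}\Big)^{1/\kappa}.$$

The proof is in Appendix D. The logarithmic cost lies between this behavior and the linear growth in Theorem 1.

**Theorem 2 (Cube-Root Law).** *Let $f(x)=\ln(1+x)$ and fix $c>0$. As $T\to\infty$,*
$$K_T\sim\Big(\frac{3\pi^2T}{\ln T}\Big)^{1/3},\qquad \max W=T\ln4-(1+o(1))\,(3\pi^2T\ln^2T)^{1/3}.$$

The proof is in Appendix E. Each update loses the source about the logarithm of the adjacent gaps, which favors few updates. Unequal neighboring gaps also lose revenue, which favors a slow rise from each end of the horizon. Gaps proportional to $\sin^2(\pi k/K_T)$ balance the two losses asymptotically. The operational cost does not affect the leading term.

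### C. The Value of the Time Dimension

For convex costs, a flat price already achieves the time-dependent optimum [1, Corollary 1]. In markets that stay fresh, varying the price can help, by a limited amount.

**Proposition 2.** *If $f$ passes, then as $T\to\infty$ the ratio of the optimal time-dependent profit to the optimal flat-price profit converges to a limit of at most $\ln4$. No smaller constant holds for all passing costs.*

The proof is in Appendix F.

## V. Infinite-Horizon Model

In this section $r>0$.

### A. Structure of the Optimal Policy

**Theorem 3.** *In every optimal policy, $x_1<x_2<\cdots$ and $p(S_1)<p(S_2)<\cdots$. In particular, no policy of the form $S_k=kx$, $k\in\mathbb N$, is optimal.*

The proof is in Appendix G. A long wait makes the next update valuable. The source protects that update's price by postponing its successor, which creates a still longer wait.

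### B. Fresh and Stale Markets

The doubling test tells us whether this escalation levels off.

**Theorem 4.**

1. *If $f$ fails, then every optimal policy has either finitely many updates or $x_k\to\infty$.*
2. *If $f$ passes, then every optimal policy has infinitely many updates, and $x_k$ increases to a root of (3).*

The proof is in Appendix H. The socially optimal gap $x^o$ solves $B(x^o)=c$ [1, Proposition 6]. Every root of (3) has $B(x)>c$, so even a market that stays fresh settles at a gap larger than $x^o$.

Lemma 2 and Theorems 1 and 4 answer the first part of Question 1 for regular costs.

**Corollary 1.** *Let $f$ be regular. In either model, optimal time-dependent pricing keeps the AoI bounded (uniformly in $T$ when $r=0$) if and only if $f$ passes the doubling test.*

### C. Staleness Laws

Let $N(t)$ be the number of updates by time $t$.

**Theorem 5.** *Let $f(x)=x^\kappa$. Every optimal policy has infinitely many updates, and the following hold.*

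1. *If $0<\kappa<1$, then $x_k\to x^*$ and $N(t)\sim t/x^*$.*
2. *If $\kappa=1$, then $x_k-x_{k-1}\to rc+1/r$ and $N(t)\sim\sqrt{2rt/(1+r^2c)}$.*
3. *If $\kappa>1$, then $x_k/x_{k-1}\to q=1/(2^{1/\kappa}-1)$ and $N(t)\sim\ln t/\ln q$.*

*If instead $f(x)=e^{\alpha x}-1$ with $0<\alpha<r$, then every optimal policy has finitely many updates.*

The proof is in Appendix I. For a quadratic cost, the ratio of successive waits tends to $1+\sqrt2$, whatever the discount rate and however cheap the updates are.

### D. Comparison with Other Schemes

A quantity-based scheme charges a price $p_k\ge0$ for the $k$-th update, regardless of its time.

**Proposition 3.** *Let $f$ be convex. The best time-dependent scheme that sells one update earns at least as much as every equally spaced time-dependent scheme and every quantity-based scheme. For each $r$ and $c$, its profit can exceed both by an arbitrarily large factor for a suitable convex $f$.*

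The proof is in Appendix J. On a finite horizon, quantity-based pricing is optimal among all schemes [1]. For convex costs, any positive discount rate on an infinite horizon therefore reverses its ranking against time-dependent pricing.

## VI. Numerical Example

Let $f(x)=x$ and $r=1$. The revenue in (1) is then $\sum_k(x_k-x_{k-1})e^{-S_k}$. Equal spacing yields $xe^{-x}\le1/e<0.368$. By (12) below, quantity-based revenue is also at most $1/e$.

Three updates with gaps $1/2$, $5/4$ and $9/4$ yield
$$\tfrac12e^{-1/2}+\tfrac34e^{-7/4}+e^{-4}>0.451 .$$
For small $c$, growing gaps thus raise the profit by more than 22% over both alternatives.

## VII. Conclusions

For regular AoI costs, one inequality decides whether optimal time-dependent pricing keeps data fresh. It fails for every convex cost, and on a finite horizon it fails even for the logarithm. The test leaves undecided the irregular costs that neither pass nor fail, although Lemma 3 and Theorem 3 still apply to them. We have also not treated operational costs that depend on the update rate.

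## Appendix

### A. Proof of Lemma 1

Deleting update $k$ raises the discounted AoI cost by
$$R_k=\int_{S_k}^{S_{k+1}}e^{-rt}[f(t-S_{k-1})-f(t-S_k)]\,dt=e^{-rS_k}D(x_k,x_{k+1}).$$
Hence $p(S_k)\le D(x_k,x_{k+1})$ is necessary.

Conversely, charge these prices at the times $S_k$, and $\infty$ elsewhere. Suppose the destination skips some set of updates. For each skipped $k$, its age on $[S_k,S_{k+1})$ is at least $t-S_{k-1}$, which costs at least the $R_k$ saved. These intervals are disjoint, so buying every update is a best response.

For existence, temporarily allow zero gaps. On a finite horizon, revenue is at most $F(T)$, so we may assume $K\le F(T)/c$. For each $K$, the function $W$ is continuous on a compact simplex.

For $r>0$, regard policies as non-decreasing sequences in the compact space $[0,\infty]^{\mathbb N}$, where $S_k=\infty$ means that there is no $k$-th update. Each $R_k$ is continuous by dominated convergence, and
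$$\sum_{k\ge n}R_k\le\int_{S_n}^\infty e^{-rt}f(t)\,dt\le G .$$
Every policy with $W\ge0$ therefore lies in the closed set where $cke^{-rS_k}\le G$ for all $k$. On this set $S_n\to\infty$ uniformly, so revenue is continuous. The operational cost is lower semicontinuous by Fatou's lemma. Hence a maximizer exists.

In either model, deleting a zero gap saves the cost of an update and lowers no remaining price. So maximizers have no zero gaps. ∎

### B. Proof of Lemma 2

If $f$ is convex, then $B'=wf'$ is non-decreasing. So $B$ is convex with $B(0)=0$, and $\Psi\le0<c$.

For the other regular costs, the identity $w(2x)=(1+e^{-rx})w(x)$ gives
$$\Psi'(x)=2w(x)f'(x)\Big[1-(1+e^{-rx})\frac{f'(2x)}{f'(x)}\Big].$$
The bracket is non-decreasing. Starting from $\Psi(0)=0$, the function $\Psi$ is therefore non-increasing up to some point of $[0,\infty]$ and strictly increasing afterwards. If it ever reaches $c$, it does so exactly once, and its limit exceeds $c$. ∎

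We now classify the costs in Table I. For $r=0$, the costs $x^\kappa$ and $\ln(1+x)$ have increasing $B'=xf'$, so they fail. For $r>0$, define
$$A(x)=\int_0^xe^{-rt}\,df(t)=f(x)-rB(x).$$
Since $A(\infty)=rG$, we have
$$r\Psi(x)=2f(x)-f(2x)-rG+o(1)\qquad(x\to\infty). \tag{4}$$
So $\ln(1+x)$ passes, as does $x^\kappa$ with $\kappa<1$. For $1-e^{-x}$ and any $r\ge0$, we have $\Psi(\infty)=B(\infty)=1/(1+r)$.

### C. Proofs of Lemma 3 and Theorem 1

Put $x_{K+2}=0$. Here $D(x,y)=F(x+y)-F(x)-F(y)$ is symmetric, and the revenue is $\sum_{k=0}^{K+1}D(x_k,x_{k+1})$.

If Lemma 3 were false, there would be indices $i<j$ with $x_i,x_j\le X<x_{i+1},x_{j+1}$. Reversing the segment $x_{i+1},\dots,x_j$ changes the profit by
$$\int_{x_i}^{x_{j+1}}[f(t+x_{i+1})-f(t+x_j)]\,dt>0,$$
which contradicts optimality. ∎

For Theorem 1, define
$$\rho(x)=\frac{D(x,x)-c}{x},\qquad J(x,y)=\frac{F(2x)+F(2y)}2-F(x+y).$$
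Convexity of $F$ gives $J\ge0$, and $J(x,x)=0$. Direct calculation gives
$$W=c+\sum_{k=1}^{K+1}x_k\rho(x_k)-\sum_{k=0}^{K+1}J(x_k,x_{k+1}),\qquad x^2\rho'(x)=c-\Psi(x). \tag{5}$$

*Part 1.* By (5), $\rho$ is strictly increasing. By Lemma 3, the gaps not exceeding $X$ form at most two runs. Fix a run, keep its first and last gaps, and let $\ell$ be the total length between them.

If $\ell\ge2X$, refill this length with $\lfloor\ell/(2X)\rfloor$ equal gaps. They lie in $[2X,4X]$ and create at most two nonzero $J$ terms, each at most $F(8X)$. Optimality gives
$$\ell\,[\rho(2X)-\rho(X)]\le2F(8X),$$
so $\ell$ is bounded. The time-average AoI is $\sum_k x_k^2/(2T)\ge X/2-o(1)$, and $X$ is arbitrary.

*Part 2.* Now $\rho$ is eventually strictly decreasing, and $\rho(0+)=-\infty$. So $\rho$ attains its maximum $\rho^*$ at a root $x^*$ of (3).

A policy with $\lceil T/x^*\rceil$ equal gaps has gap $x^*+O(1/T)$ and earns $\rho^*T-O(1)$. By (5), an optimal policy therefore satisfies
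$$W=\rho^*T+O(1),\qquad \sum_{k=1}^{K+1} x_k[\rho^*-\rho(x_k)]=O(1). \tag{6}$$
The function $x[\rho^*-\rho(x)]$ is non-negative and continuous. It tends to $c$ as $x\to0$ and to infinity as $x\to\infty$. Hence the gaps are bounded.

If the root is unique, this function vanishes only at $x^*$. For each $\varepsilon>0$, all but boundedly many gaps then lie within $\varepsilon$ of $x^*$. This gives $K_T\sim T/x^*$. ∎

### D. Proof of Proposition 1

Assume $K\ge1$, and let $R$ be the revenue. The gaps are positive, so the partial derivatives of $R$ share a common value $\lambda$. By subadditivity of $x^\kappa$,
$$\lambda=(x_{k-1}+x_k)^\kappa+(x_k+x_{k+1})^\kappa-2x_k^\kappa\le x_{k-1}^\kappa+x_{k+1}^\kappa$$
for $1\le k\le K+1$. Averaging over $k$ and using concavity gives $\lambda\le2(T/(K+1))^\kappa$.

The revenue is homogeneous of degree $\kappa+1$, and the policy earns at least as much as one update at $T/2$. Euler's identity therefore gives
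$$\lambda T=(\kappa+1)R\ge(\kappa+1)D(T/2,T/2)=(1-2^{-\kappa})T^{\kappa+1}.$$
Combining the two bounds on $\lambda$ proves the claim. ∎

### E. Proof of Theorem 2

Define
$$H(x,y)=x\ln\frac{2x}{x+y}+y\ln\frac{2y}{x+y},\qquad E(x,y)=\int_0^x\!\!\int_0^y\frac{ds\,dt}{(s+t)(1+s+t)} .$$
Since $D(x,y)=\int_0^x\int_0^y(1+s+t)^{-1}ds\,dt$, we have $D=(x+y)\ln2-H-E$. Thus $W=T\ln4-L$, where the *loss* is
$$L=\sum_{k=0}^{K+1}(H+E)(x_k,x_{k+1})+cK .$$
We use four facts.

**(a)** Let $Q(x,y)=(\sqrt x-\sqrt y)^2$. Then $Q/2\le H\le Q$, and $H/Q\to1$ as $x/y\to1$.

This is the standard comparison of the Jensen–Shannon and Hellinger divergences. To check it, scale to $x=1+z$ and $y=1-z$. Both functions vanish at $z=0$ together with their first derivatives. Their second derivatives are $H''=2(1-z^2)^{-1}$ and $Q''=2(1-z^2)^{-3/2}$. Hence $z^2\le H\le Q=2-2\sqrt{1-z^2}\le2z^2$, and $Q\sim z^2$ as $z\to0$.

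**(b)** With $m=\min(x,y)$, we have $\ln(1+m)\le E(x,y)\le\ln(1+m)+1$. Indeed, the variable $u=s+t$ has density $u$ on $[0,m]$ and density at most $m$ beyond.

**(c)** Multiplying all gaps by $a$ multiplies $L$ by at most $\max(a,1)$. Indeed, $H$ is homogeneous of degree one, and the integrand of $E$ becomes $a/(u(1+au))$.

**(d)** The discrete Wirtinger inequality [11] states that if $u_0=u_{M+1}=0$, then
$$\sum_{k=0}^M(u_{k+1}-u_k)^2\ge4\sin^2\!\Big(\frac{\pi}{2M+2}\Big)\sum_{k=1}^Mu_k^2 .$$
Equality holds when $u_k$ is proportional to $\sin(\pi k/(M+1))$.

Put $\nu=(3\pi^2T/\ln T)^{1/3}$, so that $\pi^2T/\nu^2=\frac13\nu\ln T$.

*Step 1: upper bound on the loss.* Take $n=\lceil\nu\rceil$ and $x_k=(2T/n)\sin^2(\pi k/n)$ for $0\le k\le n$. These gaps sum to $T$. By (a) and (d), the $H$ terms total at most $\pi^2T/n^2$. By (b), each $E$ term is at most $(\frac23+o(1))\ln T$. An optimal policy therefore has
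$$L\le(1+o(1))\,\nu\ln T. \tag{7}$$

*Step 2: counting long gaps.* Fix an optimal policy. Call a gap *long* if it exceeds $\theta=T^{2/3}/\ln^4T$, and *short* otherwise. Since $cK\le L$,
$$(K+1)\theta=O(T/\ln^3T). \tag{8}$$
So long gaps exist for large $T$. By Lemma 3 they form one block, say of $M$ gaps.

An adjacent pair that contains a long gap has $Q\le2L=o(\theta)$. Its ratio therefore tends to one, uniformly over such pairs, and $H\ge(1-o(1))Q$ on them. In particular, the block has a positive short gap on each side.

Let $u_k=\max(\sqrt{x_k}-\sqrt\theta,0)$. Then $(u_{k+1}-u_k)^2\le Q(x_k,x_{k+1})$, and by (8),
$$\|u\|_2\ge\sqrt T-\sqrt{(K+1)\theta}=(1-o(1))\sqrt T .$$
Applying (d) to the block, and (b) to its $M-1$ internal pairs, gives
$$L\ge(1-o(1))\,4T\sin^2\!\Big(\frac{\pi}{2M+2}\Big)+(M-1)\ln\theta .$$
Since $L=o(T)$, we must have $M\to\infty$. With $\mu=M/\nu$, the bound becomes
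$$\frac{L}{\nu\ln T}\ge(1-o(1))\Big(\frac1{3\mu^2}+\frac{2\mu}3\Big).$$
The last factor has its unique minimum, equal to $1$, at $\mu=1$, and it diverges at $0$ and $\infty$. Together with (7), this gives $M\sim\nu$ and $L\sim\nu\ln T$, which proves the profit formula.

*Step 3: counting short gaps.* Let $M'$ be the number of short gaps, and put $m=\lceil\sqrt\theta\rceil$. Let $y\le\theta$ be the gap just before the block. Replace the initial run of short gaps by $yj^2/m^2$ for $j=1,\dots,m$. Treat the final run symmetrically.

The pairs that contain a long gap are unchanged. By (a) and (b), the two new runs contribute $O(\sqrt\theta\ln T)=o(\nu)$ to the loss, operational cost included. So the new loss is at most $L-cM'+o(\nu)$.

The new total length is at least $T-(K+1)\theta$. Rescale it to $T$. By (c), (8) and optimality,
$$L\le\big(1+O(\ln^{-3}T)\big)\big(L-cM'+o(\nu)\big).$$
Since $L=O(\nu\ln T)$, we get $M'=o(\nu)$. Hence $K_T+1=M+M'\sim\nu$. ∎

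### F. Proof of Proposition 2

Let $\beta=\sup_{u>0}(B(u)-c)/u$. Since $B\ge\Psi$ and $f$ passes, $\beta>0$. Passing also gives $B(2u)-c<2(B(u)-c)$ for all large $u$, so $\beta<\infty$.

Under a flat price, the destination uses equal gaps because $F$ is strictly convex. Its saving from a $K$-th update is
$$s_K=KF\Big(\frac TK\Big)-(K+1)F\Big(\frac T{K+1}\Big)=\int_K^{K+1}B(T/v)\,dv ,$$
which decreases in $K$. So $s_K$ is the highest flat price that sells $K\ge1$ updates.

The resulting profit satisfies $K(s_K-c)\le K(B(T/K)-c)\le\beta T$. For fixed $u$, the choice $K=\lfloor T/u\rfloor$ earns $T(B(u)-c)/u+o(T)$. Thus the optimal flat profit is $(\beta+o(1))T$. By (6), the ratio converges to $\rho^*/\beta$.

The derivative of $(F(u)+c)/u$ is $(B(u)-c)/u^2$. Hence
$$\rho(x)=2\int_x^{2x}\frac{B(u)-c}{u^2}\,du\le\beta\ln4 .$$

For sharpness, take $f(x)=\ln(1+x)-\ln(1+x/\Lambda)$ with $\Lambda>1$. Then $B(x)=\Lambda\ln(1+x/\Lambda)-\ln(1+x)$. This cost passes because $B(x)\sim(\Lambda-1)\ln x$, and $\beta\le1$ because $B(x)\le x$. As $\Lambda\to\infty$ with $x$ fixed, $\rho(x)\to\ln4-(E(x,x)+c)/x$. By fact (b) of Appendix E, this is arbitrarily close to $\ln4$ for large $x$. ∎

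### G. Proof of Theorem 3

For a gap sequence $\mathbf y=(y_1,y_2,\dots)$ with $y_1<\infty$, (1) gives
$$W(\mathbf y)=e^{-ry_1}\,[D(y_1,y_2)-c+W(y_2,y_3,\dots)].$$
When finite, this is differentiable in $y_1$, because
$$D(x,y)=e^{rx}\int_x^{x+y}e^{-rt}f(t)\,dt-\int_0^ye^{-rt}f(t)\,dt,$$
also for $y=\infty$. The empty policy has $y_1=\infty$ and $W=0$.

Fix an optimal policy. For each finite $k$ with $0\le k\le K$, the tail $\sigma_k=(x_{k+1},x_{k+2},\dots)$ maximizes $D(x_k,y_1)+W(\mathbf y)$. Otherwise, replacing the tail would increase the profit.

We argue by induction from $x_0=0<x_1$. Suppose $x_{k-1}<x_k<\infty$, and put
$$\Phi(\mathbf y)=D(x_{k-1},y_1)+W(\mathbf y),\qquad h(y)=D(x_k,y)-D(x_{k-1},y).$$
Then $\sigma_{k-1}$ maximizes $\Phi$, and $\sigma_k$ maximizes $\Phi+h(y_1)$. Also,
$$h'(y)=e^{-ry}[f(y+x_k)-f(y+x_{k-1})]>0 .$$

If $x_{k+1}\le x_k$, then $\Phi(\sigma_{k-1})+h(x_k)\ge\Phi(\sigma_k)+h(x_{k+1})$. So $\sigma_{k-1}$ maximizes both objectives. Both derivatives in $y_1$ then vanish at $x_k$, which gives $h'(x_k)=0$, a contradiction. Thus $x_{k+1}>x_k$.

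The prices increase strictly because $D$ increases strictly in both arguments when they are positive. ∎

### H. Proof of Theorem 4

By Theorem 3, an optimal policy falls into one of three cases. We derive a necessary condition for each.

*Case 1: $K<\infty$.* Adding an update at $S_K+y$ changes the profit by $e^{-r(S_K+y)}$ times
$$\int_0^\infty e^{-rt}[2f(t+y)-f(t+y+x_K)]\,dt-G-c .$$
This also holds for $K=0$. The change is non-positive for every $y>0$, so
$$\liminf_{t\to\infty}\,[2f(t)-f(t+x_K)]\le r(c+G). \tag{9}$$

In the other two cases $K=\infty$. Let $\Gamma(s,u)=\int_s^ue^{-rt}f(t-s)\,dt$. Then $\partial_u\Gamma=e^{-ru}f(u-s)$ and $\partial_s\Gamma=-e^{-rs}A(u-s)$, with $A$ as in Appendix B. With $S_{-1}=0$, the terms of $W$ that involve $S_k$ are
$$\Gamma(S_{k-2},S_k)+\Gamma(S_k,S_{k+2})-2\Gamma(S_{k-1},S_k)-2\Gamma(S_k,S_{k+1})-ce^{-rS_k}.$$
Setting the derivative in $S_k$ to zero gives
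$$2f(x_k)-f(x_{k-1}+x_k)=rc+2A(x_{k+1})-A(x_{k+1}+x_{k+2}). \tag{10}$$

*Case 2: $x_k\to x<\infty$.* Since $f-A=rB$, the limit of (10) is $\Psi(x)=c$.

*Case 3: $x_k\to\infty$.* Since $A(\infty)=rG$, equation (10) gives
$$2f(x_k)-f(x_{k-1}+x_k)\to r(c+G). \tag{11}$$

If $f$ fails, Case 2 is impossible. If $f$ passes, then (4) gives
$$\liminf_{t\to\infty}\,[2f(t)-f(2t)]>r(c+G).$$
This contradicts (9), since $t+x_K\le2t$ for large $t$. It also contradicts (11), since $x_{k-1}<x_k$. Only Case 2 remains. ∎

### I. Proof of Theorem 5

For $\kappa<1$, the cost is regular and passes (Appendix B). The claim follows from Theorem 4 and Lemma 2.

For $\kappa\ge1$, the cost fails. Also, $2t^\kappa-(t+x)^\kappa\to\infty$ for each fixed $x$, so (9) cannot hold. Hence $K=\infty$, $x_k\to\infty$, and (11) applies.

For $\kappa=1$ we have $G=1/r^2$, and (11) reads $x_k-x_{k-1}\to rc+1/r$. Summing twice gives $S_k\sim(rc+1/r)k^2/2$.

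For $\kappa>1$, dividing (11) by $x_k^\kappa$ gives $(1+x_{k-1}/x_k)^\kappa\to2$. So $x_k/x_{k-1}\to q>1$ and $\ln S_k\sim k\ln q$. In both cases, inverting the estimate for $S_k$ gives the formula for $N(t)$.

The exponential cost is convex, so $K=\infty$ would imply $x_k\to\infty$ and (11). But the left side of (11) would be $e^{\alpha x_k}(2-e^{\alpha x_{k-1}})-1$, which tends to $-\infty$. ∎

### J. Proof of Proposition 3

One update at time $s$ earns $e^{-rs}[D(s,\infty)-c]$. By convexity, $f(t+s)-f(t)$ is non-decreasing in $t$. Therefore
$$D(s,\infty)\ge\frac{D(s,s)}{1-e^{-rs}}\qquad\text{and}\qquad D(s,\infty)\ge\frac{f(s)}r .$$
The single-update profit is thus positive for large $s$. It is continuous and at most $\int_s^\infty e^{-rt}f(t)\,dt$, so it has a positive maximum.

Equal spacing with gap $s$ earns $e^{-rs}[D(s,s)-c]/(1-e^{-rs})$. By the first inequality, one update at $s$ earns at least as much.

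Next take a quantity-based scheme under which the destination first buys at time $s$. Let $Z$ be its total cost from $s$ onward, including payments and discounted to time $s$. Postponing the whole policy leaves $Z$ unchanged. So the right derivative of $\int_0^se^{-rt}f(t)\,dt+e^{-rs}Z$ is non-negative, which gives $rZ\le f(s)$ (compare [1, Lemma 7]). Hence
$$\text{revenue}\le e^{-rs}f(s)/r\le e^{-rs}D(s,\infty). \tag{12}$$
The operational cost is at least $ce^{-rs}$, so one update at $s$ again earns at least as much.

For the last claim, choose the time unit so that $r=1$. Let $f(t)=(e^t-1-t)/t$ on $(0,\Lambda]$, with $f(0)=0$, and continue $f$ along its tangent line beyond $\Lambda$. This cost is convex, and $e^{-t}f(t)\le\min(1,1/t)$.

By (12), quantity-based revenue is at most $1$. Equally spaced revenue is at most
$$\frac{1}{1-e^{-s}}\int_s^{2s}e^{-t}f(t)\,dt\le\frac{\min(s,\ln2)}{1-e^{-s}}\le\ln4 .$$
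One update at time $1$ has revenue
$$\int_1^\infty e^{-t}f(t)\,dt-\frac Ge\ge\Big(1-\frac1e\Big)G-1 .$$
Finally, $G\to\infty$ as $\Lambda\to\infty$, because $e^{-t}(e^t-1-t)/t\sim1/t$. ∎
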